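\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}

\begin{document}
\title{Defending Stochastic Bandits Against Action Manipulation Without a Bound on the Attack Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An action-manipulation attacker sees the arm that a bandit algorithm selects and secretly executes another one. Known defenses with logarithmic regret must be given a bound on the number $C$ of attacks. Against an attacker who sees the action and alters the reward, such a bound is indispensable. We show that against action manipulation it is not. For distinct means and a known noise level, a simple algorithm has regret $\mathcal{O}(\log T+C)$ over $T$ rounds against every attacker, with no information about $C$. For reward families with identifiable mixtures, including Gaussian, Poisson and exponential rewards, we also find the optimal constants. One algorithm has regret at most $(c^*+o(1))\log T$ when $\E C=o(\log T)$, where $c^*$ is the value of an explicit program, and at most $(2\Dm+o(1))\E C$ when $\E C\gg\log T\log\log T$, where $\Dm$ is the largest gap. Neither constant can be improved. Assumptions of this kind are necessary: no such defense exists for Bernoulli rewards with three or more arms, or when arms may be identical.
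\end{abstract}

\begin{IEEEkeywords}
Stochastic bandits, action manipulation, unknown attack cost, asymptotic optimality.
\end{IEEEkeywords}

\section{Introduction}
A learning system that acts on its own feedback can be steered by anyone who interferes with that feedback. For stochastic multi-armed bandits, logarithmic effort is enough to make standard algorithms play a poor arm almost always~\cite{jun,liushroff}. Liu and Lai~\cite{liulai} showed that the attacker need not touch the rewards. It suffices to replace the selected arm by another arm in $\mathcal{O}(\log T)$ of the $T$ rounds. They also gave a defense, MOUCB, with regret $\mathcal{O}(\max\{\log T,A\})$, provided that the user knows a bound $A$ on the attack cost $C$. A user rarely knows this number. A guess that is too small voids the guarantee, and a guess that is too large is paid for even when nobody attacks.

Earlier work suggests that the guess is unavoidable. Regret bounds that adapt to an unknown $C$ and are logarithmic without attack are known for an attacker who moves \emph{before} seeing the action~\cite{lykouris,gupta,zimmert}. In that model, Jin and Zhou~\cite{jinzhou} recently attained the exact constant of Lai and Robbins~\cite{lairobbins}. An attacker who alters rewards \emph{after} seeing the action, however, can force linear regret at a cost proportional to the algorithm's unattacked regret~\cite{liushroff,he}. For this attacker and $K$ arms, Wang et al.~\cite{wang} show that the extra regret is $\Theta(KC)$ when $C$ is known. For unknown $C$ they obtain $\tilde{\mathcal{O}}(\sqrt{KT}+KC^2)$, and they rule out every bound of the form $\mathrm{polylog}(T)+\mathrm{poly}(C)$. Other defenses rely on trusted observations~\cite{rangi}, settle for a competitive ratio~\cite{zuo}, or detect only attacks that vary over time~\cite{stealthy}. The oracle attack of~\cite{liulai}, which sends every non-target action to the worst arm, appears to give the same impossibility for action manipulation.

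In this paper we show that action manipulation escapes this impossibility. The attacker has to take its rewards from the $K$ existing arms. To hide the best arm, it must imitate $K$ arms with at most $K-1$. Hence two arms will look alike, or some arm will look like a mixture of several. A user who keeps probing such arms forces the attacker to keep paying. This observation leads to three results.

First, we give a simple anytime algorithm with regret $\mathcal{O}(\log T+C)$ against every attacker, including one who knows the reward distributions (Theorem~\ref{thm:simple}). It requires distinct means and knowledge of the noise level.

Second, for parametric families with identifiable mixtures, we give one algorithm that attains two sharp constants (Theorem~\ref{thm:opt}). Under light attacks its regret is at most $(c^*+o(1))\log T$, with $c^*$ defined in~\eqref{eq:cstar}. Under heavy attacks it is at most $(2\Dm+o(1))\E C$, where $\Dm$ is the gap between the best and the worst arm. Thus each attack ultimately costs the user at most two bad rounds, however many arms there are.

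Third, we construct attacks showing that both constants are optimal (Theorem~\ref{thm:lower}). We also show that no such defense is possible if arms may coincide, or for Bernoulli rewards with $K\ge3$.

Several of our tools are borrowed. The program for $c^*$ follows the pattern of Graves and Lai~\cite{graveslai}, and the division into estimation, verification and recovery follows~\cite{endofoptimism}. The factor two comes from applying weighted majority~\cite{lw} to permutations of the arms. Our test uses the reverse information projection~\cite{li}, in the spirit of adversarial hypothesis testing~\cite{brandao}. The principle that security rests on what an attacker cannot simulate also underlies keyless authentication~\cite{maurer}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:attack} gives the attacks and lower bounds. Sections~\ref{sec:simple} and~\ref{sec:opt} present the two defenses, and Section~\ref{sec:conc} concludes. Proofs appear in the appendices.

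\section{Model}\label{sec:model}
We use the protocol of~\cite{liulai}. An instance $\nu$ consists of $K\ge2$ reward distributions $\nu_i$ with means $\mu_i$. In round $t$ the user \emph{selects} an arm $I_t$. The attacker then chooses the arm $J_t$ that is \emph{executed}, and a fresh reward $r_t$ is drawn from $\nu_{J_t}$. The user sees $r_t$ but not $J_t$. The attacker may know the instance, the algorithm, the whole past and $I_t$.

Let $\Delta_i=\max_j\mu_j-\mu_i$. Write $\Dm$ for the largest gap and $\Delta_{\min}$ for the smallest positive gap. The attack cost, the regret and the pseudo-regret are
\[
C=\sum_{t=1}^T\mathbf{1}\{J_t\ne I_t\},\qquad R(T)=\sum_{t=1}^T\Delta_{J_t},\qquad \bar R(T)=\E R(T).
\]
The user is told nothing about $C$. We call an algorithm \emph{robust} on a class of instances if, for every instance in the class and every $a>0$, there is an $M$ such that $\bar R(T)\le MT^a(1+\E C)$ for all $T$ and all attackers. This weak requirement is used only for lower bounds.

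We consider two settings. For the first, let $g_i=\min_{j\ne i}|\mu_i-\mu_j|$ and $g=\min_i g_i$.

\begin{assumption}\label{as:noise}
The rewards are $\sigma^2$-sub-Gaussian, $g>0$, and every arm has variance in $[v,v+g^2/64]$. The user knows $\sigma>0$ and $v$, but not $g$.
\end{assumption}

For the second, let $\Theta\subset\mathbb{R}^d$ be a compact box with nonempty interior. Let $\{P_\vartheta:\vartheta\in\Theta\}$ be a known family of distributions on $\mathbb{R}$, where the mean $\mu(\vartheta)$ is the first coordinate of $\vartheta$. Let $\mathcal{G}$ be the set of probability measures on $\Theta$ with at most $K$ atoms. It is compact in the Prokhorov metric. For $G\in\mathcal{G}$, put $P_G=\int P_\vartheta\,G(d\vartheta)$.

\begin{assumption}\label{as:family}
We have $\nu_i=P_{\theta_i}$ for an unknown $\bth\in\Theta^K$. Moreover, (i) the map $G\mapsto P_G$ is injective on $\mathcal{G}$, and (ii) $\KL(P_\vartheta\|P_G)$ is finite and continuous on $\Theta\times\mathcal{G}$.
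\end{assumption}

We call $\bth$ \emph{generic} if its entries are distinct and its best arm is unique. Almost every $\bth$ is generic.

Condition (i) is the classical identifiability of finite mixtures~\cite{teicher,yakowitz}. Condition (ii) follows by dominated convergence if there are positive densities $p_\vartheta$, continuous in $\vartheta$, such that $(\sup_\vartheta p_\vartheta)(1+\sup_\vartheta|\log p_\vartheta|)$ is integrable. Both conditions hold on compact parameter boxes for Poisson, exponential and Gaussian rewards. The Gaussian variances may be unknown and unequal.

\section{Attacks on Arbitrary Algorithms and Cost Analysis}\label{sec:attack}
\subsection{Attack strategy}
Suppose that the true instance is $\nu$ and that the attacker wants to display an instance $\nu'$ whose unique best arm is $a$. Assume that $\nu'_a=\nu_a$, and that every other $\nu'_i$ is a mixture $\sum_j w_{ij}\nu_j$. The \emph{mixture attack} leaves arm $a$ alone. When $i\ne a$ is selected, it executes $j$ with probability $w_{ij}$. This is a randomized form of the oracle attack of~\cite{liulai}, and its analysis is the usual simulation argument~\cite{liushroff}.

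\begin{lem}\label{lem:mix}
Suppose that on $\nu'$, without attack, an algorithm selects arms other than $a$ in $N$ rounds in expectation. Then on $\nu$ the mixture attack has $\E C\le N$ and causes $\bar R(T)\ge\Delta_a(T-N)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Lemma~\ref{lem:mix} shows what a defense with regret $\mathcal{O}(\log T+\E C)$ has to assume.

\emph{Identical arms must be excluded.} Let $\nu'$ be generic except that two suboptimal arms coincide. Replace one of the two by an arm better than all others, and call the result $\nu$. Then $\nu$ is generic and can display $\nu'$. So a bound $\mathcal{O}(\log T+\E C)$ on $\nu$ forces linear regret on $\nu'$.

\emph{Mixtures must be recognizable.} Consider Bernoulli rewards with $K\ge3$, and any $\nu'$ with distinct means in $(0,1)$. Let $\nu$ keep arm $a$, have distinct means, and contain one mean above and one below all the means of $\nu'$. Then $\nu$ can display $\nu'$. So no algorithm is robust on the Bernoulli instances with distinct means, or on any larger class.

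A reward-manipulation attacker faces neither restriction. It can turn one generic Gaussian instance into another by shifting the rewards of the best arm. Our upper bounds therefore separate the two attack models under identical assumptions.

\subsection{Cost analysis when exact imitation is impossible}
Under Assumption~\ref{as:family}, approximate imitation still forces the user to explore. Let $\bth$ be generic, with the arms indexed so that arm $1$ is best. Define
\[
d(\vartheta,\bla)=\min_{w}\KL\Big(P_\vartheta\,\Big\|\,\sum_{j=1}^Kw_jP_{\lambda_j}\Big),\qquad
\Lambda(\vartheta)=\{\bla\in\Theta^K:\lambda_1=\vartheta,\ \mu(\lambda_2)\ge\mu(\vartheta)\},
\]
where $w$ ranges over probability vectors. Thus $d$ measures how well the arms of $\bla$ can imitate $\vartheta$. An instance in $\Lambda(\theta_1)$ contains $\theta_1$ and a second arm that is at least as good. For $n=(n_2,\dots,n_K)\ge0$, let
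\begin{equation}\label{eq:cstar}
F(\bth,n)=\min_{\bla\in\Lambda(\theta_1)}\sum_{k=2}^Kn_k\,d(\theta_k,\bla),\qquad
c^*(\bth)=\min\Big\{\sum_{k=2}^Kn_k\Delta_k:\ F(\bth,n)\ge1\Big\}.
\end{equation}

\begin{lem}\label{lem:program}
For generic $\bth$, the program~\eqref{eq:cstar} has an optimal solution, and all its coordinates are positive. If $\hat\bth\to\bth$ and $\hat n$ is optimal for $\hat\bth$, then $\hat n$ eventually stays in a compact subset of $(0,\infty)^{K-1}$, and its limit points are optimal for $\bth$.
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\begin{theorem}\label{thm:lower}
The following hold even for algorithms that know $T$.

(a) Under Assumption~\ref{as:family}, let an algorithm be robust on the generic instances. On every generic $\bth$ with $\mu(\theta_1)<\max_\Theta\mu$, its unattacked regret satisfies $\liminf_T\bar R(T)/\log T\ge c^*(\bth)$.

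(b) Let $\nu$ have a unique best arm, and obtain $\nu'$ by exchanging that arm with a worst arm. Suppose that on both instances $\bar R(T)\le\kappa A+h(T)$ for every integer $A\ge1$ and every attacker with $C\le A$, where $h(T)=o(T)$. Then $\kappa\ge2\Dm$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

As an example, take $K\ge3$ Gaussian arms with variance $\sigma^2$ and means $\mu_k=\mu_1-(k-1)g$. For $1<k<K$, let $\bla$ consist of two copies of $\theta_1$ and all the $\theta_l$ with $l\ne1,k$. Put $u=g/\sigma$ and let $X$ be standard normal. Imitating arm $k$ by an even mixture of its two neighbors gives
\[
d(\theta_k,\bla)\le u^2/2-\E\log\cosh(uX)\le u^4/4,
\]
because $\log\cosh y\ge y^2/2-y^4/12$. All other terms of the constraint vanish, so
\begin{equation}\label{eq:example}
c^*(\bth)\ge\frac{4\sigma^4}{g^4}\sum_{k=2}^{K-1}\Delta_k\ge\frac{4\sigma^4}{3g^4}\sum_{k=2}^{K}\Delta_k.
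\end{equation}
Robustness can therefore raise the constant in front of $\log T$. We show next that it does not raise the order.

\section{Robust Algorithm and Regret Analysis}\label{sec:simple}
\subsection{Robust bandit algorithm}
This section uses Assumption~\ref{as:noise}. Without a bound on $C$, the user cannot form a confidence interval for $\mu_i$. It can, however, form an interval that contains the mean of \emph{some} arm, because mixing arms with different means inflates the variance. Let
\[
\ell(n)=\log\frac{8K^2n}{\delta},\qquad\beta(n)=\sigma^2\Big(6\sqrt{\frac{\ell(n)}{n}}+\frac{28\,\ell(n)}{n}\Big).
\]
Suppose that one arm is selected for a block of $n$ consecutive rounds. Let $\hat\mu$ be the average reward in the block and $s^2=\frac1n\sum_t(r_t-\hat\mu)^2$. The \emph{interval} of the block is
\begin{equation}\label{eq:interval}
[\hat\mu-u,\hat\mu+u],\qquad u=2\sqrt{(s^2-v+2\beta(n))_+}\,.
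\end{equation}
If $K$ such intervals are disjoint, then together they account for all $K$ arms, and no better arm can be hidden. Algorithm~\ref{alg:simple} exploits only in this case.

\begin{algorithm}[htb]
\caption{Disjoint-interval algorithm}\label{alg:simple}
\begin{algorithmic}[1]
\REQUIRE $\sigma$, $v$ and $\delta\in(0,1)$.
\STATE Select each arm $i$ once, set $n_i=1$, and compute its interval~\eqref{eq:interval}.
\LOOP
\IF{the intervals of some two arms intersect}
\STATE Let $a$ be the one of the two with the smaller $n_i$, breaking ties arbitrarily.
\ELSE
\STATE Let $a$ be the arm with the rightmost interval.
\ENDIF
\STATE Double $n_a$. Select $a$ for $n_a$ rounds and recompute its interval from this block alone.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
\begin{lem}\label{lem:interval}
With probability at least $1-\delta$, every completed block has the following properties.

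(a) In more than half of its rounds, the mean of the executed arm lies in the interval of the block.

(b) If the block selects arm $i$, has length $n$ and contains $C'$ attacks, then every point of its interval is within $4\Dm\sqrt{C'/n}+4\sqrt{\beta(n)}+g/4$ of $\mu_i$.
\end{lem}
\begin{proof}See Appendix~\ref{app:simple}.\end{proof}

\begin{theorem}\label{thm:simple}
There is a universal constant $c$ with the following property. Under Assumption~\ref{as:noise} and against any attacker, with probability at least $1-\delta$, Algorithm~\ref{alg:simple} satisfies, for all $T$,
\[
R(T)\le c\sum_{i=1}^K\Delta_i\left[1+\Big(\frac{\sigma^2}{g_i^2}+\frac{\sigma^4}{g_i^4}\Big)\log\frac{8K^2T}{\delta}+\frac{\Dm^2}{g_i^2}\,C\right].
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:simple}.\end{proof}

Here $C$ is the cost actually incurred by time $T$. Taking $\delta=1/T$ gives $\bar R(T)=\mathcal{O}(\log T+\E C)$. By~\eqref{eq:example}, the coefficient of $\log T$ is optimal up to a universal factor for $K\ge3$ equally spaced Gaussian arms with $g\le\sigma$.

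A user who cannot rule out identical arms may hand control to another defense once the blocks caused by intersections would exceed $B$ rounds in total. Appendix~\ref{app:simple} shows that, with probability at least $1-\delta$, the regret before the handover is at most $\Dm(K+B+5C)$. This holds for all $\sigma^2$-sub-Gaussian arms with variances at least $v$.

\section{Optimal Algorithm and Regret Analysis}\label{sec:opt}
\subsection{Optimal bandit algorithm}
This section uses Assumption~\ref{as:family} and a known horizon $T$. The idea is to separate two questions: which distributions are present, and which arm carries each of them. A \emph{census} answers the first. A \emph{router} then obtains any listed distribution on request. An \emph{audit} certifies that nothing better is hidden. Put
\[
m=\lceil\sqrt{\log T}\,\rceil,\qquad L=\lceil\log T\log\log T\rceil,\qquad\rho=(\log\log T)^{-1/4}.
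\]
All ties below are broken by a fixed measurable rule.

\emph{Decoding a block.} Let $\|\cdot\|$ be the Kolmogorov distance. For a set of $n$ rounds, let $\hat P$ be the empirical distribution of their rewards and let $G=\frac1n\sum_t\delta_{\theta_{J_t}}$. The user estimates $G$ by a minimizer $\hat G\in\mathcal{G}$ of $\|\hat P-P_{\hat G}\|$.

By Assumption~\ref{as:family}(ii) and Pinsker's inequality, $\vartheta\mapsto P_\vartheta$ is continuous in total variation. Hence $G\mapsto P_G$ is a continuous injection on a compact set, and its inverse is uniformly continuous. We can therefore fix $\varepsilon=\varepsilon(T)\to0$ such that $\|P_G-P_{G'}\|\le2\rho$ implies that $G$ and $G'$ are at Prokhorov distance less than $\varepsilon$. This choice depends only on $T$, $K$ and the family.

A block is \emph{accurate} if $\|\hat P-P_G\|\le\rho$. In an accurate block, for every closed set $S$ with closed $\varepsilon$-neighborhood $S^\varepsilon$,
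\begin{equation}\label{eq:prok}
\hat G(S)\le G(S^\varepsilon)+\varepsilon,\qquad G(S)\le\hat G(S^\varepsilon)+\varepsilon.
\end{equation}

\emph{The router.} A \emph{list} is a sequence $(\hat\theta_1,\dots,\hat\theta_j)$ of $j\le K$ distinct parameters. Let $Q=\sum_{l\le j}P_{\hat\theta_l}$, let $\phi_l=dP_{\hat\theta_l}/dQ\in[0,1]$, and let $\Gamma=\int\phi\phi^\top dQ$. A linear dependence among the $P_{\hat\theta_l}$ would give two different mixing measures with the same mixture, so $\Gamma$ is invertible. Define the scores $(f_1,\dots,f_j)^\top=\Gamma^{-1}\phi$, and put $f_l=0$ for $j<l\le K$. Then
\begin{equation}\label{eq:score}
\int f_l\,dP_{\hat\theta_k}=\mathbf{1}\{l=k\}\qquad(l\le K,\ k\le j).
\end{equation}

A permutation $\pi$ of $\{1,\dots,K\}$ represents the guess that arm $i$ carries entry $\pi(i)$. The router gives $\pi$ a probability proportional to $\exp(\rho\sum_sf_{\pi(I_s)}(r_s))$, where the sum is over the earlier rounds of its current run. Let $W_t(i,l)$ be the probability of $\{\pi:\pi(i)=l\}$. On \emph{request} $k$, the router selects an arm $I_t$ such that
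\begin{equation}\label{eq:router}
W_t(I_t,l)\le\tfrac12\quad\text{for all }l\ne k.
\end{equation}
Such an arm exists. Each column of $W_t$ sums to one, so each of the $K-1$ columns $l\ne k$ excludes at most one arm.

\emph{The census with block length $n$.} Start with an empty list. Run a fresh router for a block of $n$ rounds, always requesting $K$, an index that is not yet listed. If $\hat G$ has an atom of mass greater than $\varepsilon$ at distance greater than $2\varepsilon$ from every entry, append one such atom. Repeat until the list has $K$ entries, and then sort them by decreasing mean.

\emph{The audit.} Given a full generic list $\hat\bth$, let $\hat n$ solve~\eqref{eq:cstar} for $\hat\bth$. Start a fresh router. In each round request the $k\ge2$ that minimizes $N_k/\hat n_k$, where $N_k$ counts the requests for $k$ so far. After $s$ rounds, $|N_k-s\hat n_k/\|\hat n\|_1|\le K$.

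Round each reward to the nearest point of $\mathcal{X}=\{j/b:j\in\mathbb{Z},\,|j|\le b^2\}$, where $b=\lceil(\log T)^{1/4}\rceil$. Write $[P]$ for the image of a distribution $P$ under this rounding. Let $q_k$ be the empirical distribution of the rounded rewards received on request $k$. Let $\hat\Lambda$ be the union of the sets $\Lambda(\vartheta)$ over $|\vartheta-\hat\theta_1|\le3\varepsilon$. The audit \emph{passes} as soon as
\begin{equation}\label{eq:audit}
\inf_{\bla\in\hat\Lambda}\ \sum_{k=2}^KN_k\min_w\KL\Big(q_k\,\Big\|\,\sum_jw_j[P_{\lambda_j}]\Big)\ \ge\ z:=\log T+(K|\mathcal{X}|+1)\log(L+1).
\end{equation}
Terms with $N_k=0$ are omitted. Note that $z=(1+o(1))\log T$.

Algorithm~\ref{alg:opt} combines these parts. A round is called \emph{stray} if its selected arm differs from the arm selected most often in its block.

\begin{algorithm}[htb]
\caption{Census-and-audit algorithm}\label{alg:opt}
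\begin{algorithmic}[1]
\STATE \emph{Stage 1.} Run the census with block length $m$ for at most $\lceil L/m\rceil$ blocks. Unless it returns a full generic list, go to Stage 4.
\STATE \emph{Stage 2.} Run the audit. If it does not pass within $L$ rounds, go to Stage 4.
\STATE \emph{Stage 3.} Start a fresh router and keep requesting $1$, dividing this single run into blocks of length $L$. After each block, go to Stage 4 if $\hat G$ puts mass less than $2/3$ within distance $2\varepsilon$ of $\hat\theta_1$, or if the stage has had more than $L$ stray rounds.
\STATE \emph{Stage 4.} Discard the list and run the census with block length $L$. Then start a fresh router and request $1$ until time $T$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
Fix a generic $\bth$. Asymptotic notation refers to $T\to\infty$ and is uniform over attackers, lists and histories. Each lemma holds conditionally on the history at the start of the procedure concerned. If time $T$ falls inside a block, we complete that block without attacks. This leaves $C$ unchanged and cannot decrease the regret.

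A list is \emph{correct} if its entries are within $\varepsilon$ of the parameters of distinct arms. We call these arms \emph{listed}. We take $T$ so large that $4\varepsilon$ is smaller than $\Delta_{\min}$ and than all distances $|\theta_i-\theta_j|$. The matching between entries and arms is then unique, and entry $1$ of a full, sorted, correct list matches the best arm.

\begin{lem}\label{lem:block}
For any set of $n$ future rounds fixed in advance and any $\zeta\in(0,1)$, we have $\Prob(\|\hat P-P_G\|>\zeta)\le(8K/\zeta)e^{-n\zeta^2/2}$. In particular, a block of length $m$ is inaccurate with probability $o(L^{-2})$, and a block of length $L$ with probability $o(T^{-2})$.
\end{lem}

\begin{lem}\label{lem:router}
Run the router with a correct list until a bounded stopping time. Let $C'$ count the attacks in the run, $U$ the rounds that execute an unlisted arm, and $D$ the rounds that execute a listed arm other than the requested one. Then
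\[
\E D\le(2+o(1))\E C'+\mathcal{O}(\E U+1/\rho).
\]
\end{lem}

\begin{lem}\label{lem:census}
Run the census with block length $n\in\{m,L\}$ for a bounded number of blocks, and let $C'$ count the attacks. The list stays correct as long as the blocks are accurate. The total length $S$ of the blocks that begin with a correct list satisfies $\E S\le(2+o(1))\E C'+\mathcal{O}(n)$.
\end{lem}
\begin{proof}[Proof of Lemmas~\ref{lem:block}--\ref{lem:census}]See Appendix~\ref{app:tools}.\end{proof}

The audit is safe with any list, and it is efficient with a correct one.

\begin{lem}\label{lem:audit}
(a) If a suboptimal arm is within $3\varepsilon$ of $\hat\theta_1$, then the audit passes with probability at most $1/T$.

(b) Let the list be correct, fix $\alpha>0$, and let $D$ be the count of Lemma~\ref{lem:router} for the audit. Outside an event of probability $o(1/L)$, the regret of the audit is at most $(1+\alpha)(c^*(\bth)+o(1))\log T+\mathcal{O}(1+D)$, and the audit fails to pass only if $D=\Omega(L)$. The implied constants may depend on $\alpha$.
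\end{lem}
\begin{proof}See Appendix~\ref{app:audit}.\end{proof}

These lemmas give our main result.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:family}, for every generic $\bth$ and every $\alpha>0$ there are $M$ and $T_0$ such that, for all $T\ge T_0$ and all attackers, Algorithm~\ref{alg:opt} satisfies both
\begin{align}
\bar R(T)&\le(c^*(\bth)+\alpha)\log T+M\,\E C,\label{eq:light}\\
\bar R(T)&\le(2\Dm+\alpha)\,\E C+M\log T\log\log T.\label{eq:heavy}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The algorithm does not depend on $\alpha$, so it meets both lower bounds of Theorem~\ref{thm:lower} simultaneously. The coefficient of $\E C$ in~\eqref{eq:heavy} has no factor $K$. Under reward manipulation, that factor is unavoidable even when the cost is known~\cite{wang}.

\section{Conclusion}\label{sec:conc}
An attacker who can only redirect actions is much weaker than one who can rewrite rewards. When the arms are distinct and mixtures can be recognized, the user can keep logarithmic regret and pay only for the attacks that occur. We have determined the optimal leading constant under light attacks and under heavy attacks. Two questions remain. We have not found the exact constant when $\E C$ is comparable to $\log T$. Also, Algorithm~\ref{alg:opt} keeps $K!$ weights and its guarantee is asymptotic, so it is open whether an efficient algorithm attains the same constants with explicit finite-time bounds.

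\appendices
\section{Proofs of Lemmas~\ref{lem:mix} and~\ref{lem:program}}\label{app:basic}
\emph{Lemma~\ref{lem:mix}.} Under the attack, the user's observations have the same law as on $\nu'$ without attack. So arm $a$ is selected $T-N$ times in expectation. Each of these rounds is unattacked and has regret $\Delta_a$.

\emph{Lemma~\ref{lem:program}.} The function $d$ is continuous by Assumption~\ref{as:family}(ii). Since $\Theta$ is a box, the compact set $\Lambda(\vartheta)$ varies continuously with $\vartheta$ in the Hausdorff metric. Hence $F$ is continuous. It is also positively homogeneous in $n$.

Suppose that $F(\bth,\mathbf{1})=0$. Then for some $\bla\in\Lambda(\theta_1)$, every $P_{\theta_k}$ with $k\ge2$ is a mixture of the $P_{\lambda_j}$. By Assumption~\ref{as:family}(i), each such $\theta_k$ is an entry of $\bla$. It is neither $\lambda_1$ nor $\lambda_2$, whose means are too large. This puts $K-1$ distinct parameters among $K-2$ entries, which is impossible. So the program is feasible. Its minimum is attained because $\Delta_k>0$ for $k\ge2$.

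Let $\bla$ consist of two copies of $\theta_1$ and the $\theta_l$ with $l\ne1,k$. The constraint for this $\bla$ shows that every feasible $n$ has $n_k\ge1/\max d$. This bound does not depend on the instance.

Finally, let $n^*$ be optimal for $\bth$. Then $n^*/F(\hat\bth,n^*)$ is feasible for $\hat\bth$, so $\limsup c^*(\hat\bth)\le c^*(\bth)$. Hence $\hat n$ is bounded. By continuity, its limit points are feasible for $\bth$ and have cost at most $c^*(\bth)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
(a) Fix $a\in(0,1/2)$ and a generic $\bla\in\Lambda(\theta_1)$ with $\mu(\lambda_2)>\mu(\theta_1)$. Put $A=\lceil T^a\rceil$, and attack $\bla$ as follows. In the first $A$ rounds in which some $k\ne1$ is selected, draw the executed arm from weights attaining $d(\theta_k,\bla)$. Do not attack in any other round. Then $C\le A$. Let $\Prob'$ denote this experiment, and let $\Prob$ denote the unattacked experiment on $\bth$.

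Let $E$ be the event that arms other than $1$ are selected fewer than $A$ times. Robustness on $\bth$ with exponent $a/2$ and Markov's inequality give $\Prob(E)\to1$. On $\bla$, the event $E$ entails regret $\Omega(T)$. Robustness with exponent $a$ therefore gives $\Prob'(E)=\mathcal{O}(T^{2a-1})$.

The event $E$ is determined by the user's observations up to the $A$th selection of an arm other than $1$, or up to time $T$ if that comes first. Let $N_k(T)$ count the selections of arm $k$. The chain rule and the data-processing inequality for these stopped observations give
\[
\sum_{k\ge2}\E[N_k(T)]\,d(\theta_k,\bla)\ge\Prob(E)\log\frac1{\Prob'(E)}-\log2\ge(1-2a-o(1))\log T.
\]

We may assume that $\liminf\bar R(T)/\log T$ is finite. Choose a subsequence that attains it and along which $\E N_k(T)/\log T\to n_k$ for each $k\ge2$. Letting $a\to0$ gives $\sum_kn_kd(\theta_k,\bla)\ge1$. Since $\mu(\theta_1)<\max_\Theta\mu$, the instances $\bla$ considered are dense in $\Lambda(\theta_1)$. Hence $F(\bth,n)\ge1$, and the lower limit equals $\sum_kn_k\Delta_k\ge c^*(\bth)$.

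(b) Let $a$ be the best arm of $\nu$ and $b$ the chosen worst arm. Let $\nu^\circ$ be $\nu$ with $\nu_a$ replaced by a second copy of $\nu_b$. On $\nu$, redirect the first $A$ selections of $a$ to $b$. On $\nu'$, redirect the first $A$ selections of $b$ to $a$. Up to and including the last attack, both experiments look like $\nu^\circ$.

Run the algorithm on $\nu^\circ$ and charge $\mu_a-\mu^\circ_{I_t}$ in round $t$. Every charge is at least $\Delta_{\min}$, and it equals $\Dm$ when $I_t\in\{a,b\}$. For $i\in\{a,b\}$, let $X_i(A)$ be the total charge through the $A$th selection of $i$, or through time $T$ if there is no such selection. The two attacks show that $\E X_i(A)\le\kappa A+h(T)$.

Let $B=\lfloor T\Delta_{\min}/(2\Dm)\rfloor$, and consider the $2B$ pairs $(i,A)$ with $1\le A\le B$. Among the corresponding selections that occur, the $j$th in time has $X_i(A)\ge j\Dm$. A selection that does not occur has $X_i(A)\ge T\Delta_{\min}\ge2B\Dm$. Summing over all pairs and taking expectations,
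\[
\Dm B(2B+1)\le\kappa B(B+1)+2Bh(T).
\]
Divide by $B^2$ and let $T\to\infty$.

\section{Proofs of Lemma~\ref{lem:interval} and Theorem~\ref{thm:simple}}\label{app:simple}
\emph{Lemma~\ref{lem:interval}.} Consider a block of length $n$ and write $\ell=\ell(n)$. Let $y_t=\mu_{J_t}$ and $\xi_t=r_t-y_t$, with block averages $\bar y$ and $\bar\xi$. Let $\bar v$ be the average variance of the executed arms. Put $V(x)=\frac1n\sum_t(y_t-x)^2$ and $V=V(\bar y)$, so that $V(x)=V+(x-\bar y)^2$.

Given the past and $J_t$, the noise $\xi_t$ is centered and $\sigma^2$-sub-Gaussian. Hence each side of each of the following bounds fails with probability at most $e^{-\ell}$:
\begin{align*}
|\bar\xi|&\le\sigma\sqrt{2\ell/n},\\
\Big|\frac2n\sum_t\xi_t(y_t-\mu_k)\Big|&\le\frac{V(\mu_k)}8+\frac{16\sigma^2\ell}n\qquad(1\le k\le K),\\
\Big|\frac1n\sum_t\xi_t^2-\bar v\Big|&\le\sigma^2\Big(\sqrt{\frac{32\ell}n}+\frac{2\ell}n\Big).
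\end{align*}
The first is the Chernoff bound. For the second, apply Markov's inequality to the supermartingale $\exp\sum_t[\gamma\xi_t(y_t-\mu_k)-\gamma^2\sigma^2(y_t-\mu_k)^2/2]$ with $\gamma=\pm1/(8\sigma^2)$. For the third, the moment bounds $\E\xi^{2p}\le2\,p!\,(2\sigma^2)^p$ give
\[
\log\E e^{\gamma(\xi^2-\E\xi^2)}\le\frac{8\sigma^4\gamma^2}{1-2\sigma^2|\gamma|}\qquad(2\sigma^2|\gamma|<1).
\]
This holds conditionally in each round, so Bernstein's inequality applies~\cite[Ch.~2]{blm}.

There is at most one block for each arm and each length $2^j$. The total failure probability is thus at most $K(2K+4)\sum_{j\ge0}\delta/(8K^22^j)\le\delta$. Assume that all the bounds hold. We have
\[
s^2=V+\frac2n\sum_t\xi_t(y_t-\bar y)+\frac1n\sum_t\xi_t^2-\bar\xi^2.
\]
Let $\mu_k$ be a true mean nearest to $\bar y$. Every $y_t$ is a true mean, so $(\mu_k-\bar y)^2\le V$ and $V(\mu_k)\le2V$. In the second term, write $y_t-\bar y=(y_t-\mu_k)+(\mu_k-\bar y)$ and use $|2\bar\xi(\mu_k-\bar y)|\le V/4+4\bar\xi^2$. This gives $|s^2-\bar v-V|\le V/2+\beta(n)$. Since $v\le\bar v\le v+g^2/64$,
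\[
2V+4\beta(n)\le u^2\le6V+12\beta(n)+g^2/16.
\]
Also $\bar\xi^2\le\beta(n)/14$. Hence $V(\hat\mu)=V+\bar\xi^2<u^2/2$, and (a) follows from Markov's inequality. For (b), note that $V+(\bar y-\mu_i)^2=V(\mu_i)\le\Dm^2C'/n$. Therefore
\[
|\hat\mu-\mu_i|+u\le(1+\sqrt6)\Dm\sqrt{C'/n}+\big(1/\sqrt{14}+\sqrt{12}\big)\sqrt{\beta(n)}+g/4.
\]

\emph{Theorem~\ref{thm:simple}.} Work on the event of Lemma~\ref{lem:interval} and fix $T$. Suppose that a new block for a suboptimal arm $a$ starts by time $T$, and let $n$ be the length of that arm's previous block. Let $\beta_T(n)$ be $\beta(n)$ with $\ell(n)$ replaced by $\ell(T)$. It is decreasing in $n$.

If the intervals are disjoint, each contains a true mean by (a), so each contains exactly one. The rightmost interval then contains only the best mean. By (a), the best arm was executed in more than half of the previous block of $a$. That block therefore contains more than $n/2$ attacks, and $n<2C$.

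Otherwise the interval of $a$ meets that of an arm whose block is at least as long. Applying (b) to both arms gives
\[
g_a\le8\Dm\sqrt{C/n}+8\sqrt{\beta_T(n)}+g/2.
\]
Since $g\le g_a$, either $n\le1024\Dm^2C/g_a^2$ or $\beta_T(n)\ge g_a^2/1024$.

As $g_a\le\Dm$, in every case $n$ is at most a universal constant times $(\sigma^2/g_a^2+\sigma^4/g_a^4)\ell(T)+\Dm^2C/g_a^2$. The blocks of $a$ through the new one have total length less than $4n$. The theorem now follows from $R(T)\le\sum_t\Delta_{I_t}+\Dm C$, where the last term is absorbed by the summand of the worst arm.

For the handover bound, observe that part (a) of the lemma uses only $\bar v\ge v$. By the disjoint case above, blocks that exploit a suboptimal arm have total length at most $4C$. Adding the first $K$ rounds, at most $B$ rounds caused by intersections, and the $C$ attacked rounds gives the claim.

\section{Proofs of Lemmas~\ref{lem:block}, \ref{lem:router} and~\ref{lem:census}}\label{app:tools}
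\emph{Lemma~\ref{lem:block}.} The measure $H=\sum_iP_{\theta_i}$ has mass $K$ and satisfies $H\ge P_G$. Choose at most $2K/\zeta$ quantiles $x_j$ of $H$ so that each open interval of their complement has $H$-mass at most $\zeta/2$. For each half-line $S=(-\infty,x_j)$ or $S=(-\infty,x_j]$, the difference $\hat P(S)-P_G(S)$ is an average of $n$ martingale differences, each with conditional range of length one. By the Azuma--Hoeffding inequality, its absolute value exceeds $\zeta/2$ with probability at most $2e^{-n\zeta^2/2}$. If none of these deviations occurs, monotonicity gives $\|\hat P-P_G\|\le\zeta$. For the last claim, take $\zeta=\rho$ and note that $m\rho^2\ge\sqrt{\log T/\log\log T}$ and $L\rho^2\ge\log T\sqrt{\log\log T}$.

\emph{Lemma~\ref{lem:router}.} In terms of densities, $\Gamma_{kl}=\int p_kp_l/\sum_ip_i$. The integrand is Lipschitz in $(p_i)$, so $\Gamma$ is continuous in total variation. Correct lists approach the finitely many ordered sublists of $\bth$, at which $\Gamma$ is invertible. Hence all scores are bounded in absolute value by a constant $B$ for large $T$. By~\eqref{eq:score}, if the arm matched to entry $k$ is executed, the conditional mean of $f_l(r_t)$ is $\mathbf{1}\{l=k\}+o(1)$.

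Let $\pi^*$ be a permutation that sends each listed arm to its entry. Let $\Phi_t\ge0$ be minus the logarithm of its probability. Initially $\Phi=\log K!$. Fix a round, put $y=\pi^*(J_t)$, and evaluate all scores at $r_t$. Then
\[
\Phi_{t+1}-\Phi_t=\log\sum_lW_t(I_t,l)e^{\rho(f_l-f_y)}+\rho\big(f_y-f_{\pi^*(I_t)}\big).
\]
If $J_t$ is unlisted, this is at most $4\rho B$.

Suppose that $J_t$ is listed. Use $\log x\le x-1$, and $e^x\le1+x+x^2$ for $|x|\le1$. The first term is at most
\[
\sum_{l\ne y}W_t(I_t,l)\big(\rho(f_l-f_y)+4\rho^2B^2\big),
\]
whose conditional mean is at most $-\rho(1-o(1))(1-W_t(I_t,y))$. This is never positive. If $y$ is not the request, it is at most $-\rho(1-o(1))/2$ by~\eqref{eq:router}. The second term vanishes when $J_t=I_t$, and otherwise has conditional mean $\rho(1+o(1))$. Summing up to the stopping time,
\[
0\le\log K!-\tfrac12\rho(1-o(1))\E D+\rho(1+o(1))\E C'+4\rho B\,\E U.
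\]
Rearranging proves the lemma.

\emph{Lemma~\ref{lem:census}.} Consider an accurate block that starts with a correct list. By~\eqref{eq:prok}, an atom of $\hat G$ with mass above $\varepsilon$ is within $\varepsilon$ of some arm. If the atom is more than $2\varepsilon$ from every entry, that arm is unlisted. So the list stays correct.

Suppose in addition that $U>K(K+1)\varepsilon n$ in this block. Then some unlisted arm has $G$-mass above $(K+1)\varepsilon$. By~\eqref{eq:prok}, $\hat G$ has mass above $K\varepsilon$ within distance $\varepsilon$ of that arm, and hence has an atom there of mass above $\varepsilon$. This atom is more than $2\varepsilon$ from every entry, so the list grows.

Now condition on the start of any block with a correct list. Let $p$ be the probability that the list grows, and let $C''$ count the attacks in the block. By the previous paragraph and Lemma~\ref{lem:block}, $\E U\le o(n)+np$. The requested index is unlisted, so $n=D+U$. Since $1/\rho=o(n)$, Lemma~\ref{lem:router} gives
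\[
(1-o(1))\,n\le(2+o(1))\E C''+\mathcal{O}(np).
\]
Sum over these blocks and use the fact that the list grows at most $K$ times.

\section{Proof of Lemma~\ref{lem:audit}}\label{app:audit}
Given the list, the sequence of requests $k_1,k_2,\dots$ is deterministic.

(a) Reorder the true arms so that the suboptimal arm near $\hat\theta_1$ comes first and the best arm second. The result lies in $\hat\Lambda$. Let $\mathcal{H}$ be the convex hull of the $[P_{\theta_i}]$. Passing then requires
\begin{equation}\label{eq:types}
\sum_kN_k\min_{p\in\mathcal{H}}\KL(q_k\|p)\ge z.
\end{equation}
Fix a number of rounds $s\le L$ and possible values of $(q_k)$ that satisfy~\eqref{eq:types}. If one of the minima is infinite, then $q_k$ charges a point that no arm produces, and these values have probability zero.

Otherwise let $p_k$ attain the $k$th minimum. Put $e_k=q_k/p_k$ on the support of $q_k$, and $e_k=0$ elsewhere. Differentiating $\KL(q_k\|\cdot)$ at $p_k$ in the direction of any $p\in\mathcal{H}$ gives $\sum_xp(x)e_k(x)\le1$. Thus, whichever arms the attacker executes, the product over $t\le s$ of $e_{k_t}$ evaluated at the rounded reward has expectation at most one. When the fixed values occur, this product equals $\exp\sum_kN_k\KL(q_k\|p_k)\ge e^z$. So they occur with probability at most $e^{-z}$. There are at most $(L+1)^{K|\mathcal{X}|+1}$ choices of $s$ and $(q_k)$, and a union bound gives $1/T$.

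(b) Index the arms so that $|\hat\theta_k-\theta_k|\le\varepsilon$. There are only finitely many such indexings. Put $s_0=(1+\alpha)\|\hat n\|_1\log T$. By Lemma~\ref{lem:program}, $s_0=\Theta(\log T)$, and there is a constant $\gamma>0$ such that $N_k\ge\gamma s$ after $s\ge s_0$ rounds. Let $\hat P_k$ be the empirical distribution of the unrounded rewards received on request $k$.

We claim that there is a $\zeta>0$ such that, for large $T$, condition~\eqref{eq:audit} holds whenever $s\ge s_0$ and $\|\hat P_k-P_{\theta_k}\|\le2\zeta$ for all $k\ge2$. If not, there is a sequence of counterexamples with $T\to\infty$ and $\zeta\to0$. In each of them, some $\bla\in\hat\Lambda$ and weights $w_k$ make the sum in~\eqref{eq:audit} smaller than $z$. Pass to a subsequence on which $\hat n\to n$, $\bla\to\bla^\circ\in\Lambda(\theta_1)$ and $w_k\to w_k^\circ$.

The rounding maps converge to the identity uniformly on compact sets. Hence $q_k\to P_{\theta_k}$ and $\sum_jw_{kj}[P_{\lambda_j}]\to\sum_jw^\circ_{kj}P_{\lambda^\circ_j}$ weakly. Moreover, $\liminf N_k/z\ge(1+\alpha)n_k$. Relative entropy is jointly lower semicontinuous under weak convergence~\cite{posner}, so
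\[
(1+\alpha)\sum_kn_k\,d(\theta_k,\bla^\circ)\le1.
\]
But $F(\bth,n)\ge1$ by Lemma~\ref{lem:program}. This contradiction proves the claim.

Apply Lemma~\ref{lem:block} to the rounds with request $k$ among the first $s$, for every $k\ge2$ and every $s\in[s_0,L]$. For this purpose we may continue a passed audit without attacks. Outside an event of probability $\mathcal{O}(L)\,T^{-\Omega(1)}=o(1/L)$, every $\hat P_k$ is within $\zeta$ of the corresponding mixture of executed arms. While the audit runs, that mixture is within $D/N_k$ of $P_{\theta_k}$. By the claim, an audit that has not passed after $s\ge s_0$ rounds has $D>\gamma\zeta s$.

In particular, failure to pass implies $D>\gamma\zeta L$. Also, the length $\tau$ of the audit is at most $s_0+1+D/(\gamma\zeta)$. Its regret is therefore at most
\[
\sum_k\Delta_k\Big(\frac{\tau\hat n_k}{\|\hat n\|_1}+K\Big)+\Dm D\le(1+\alpha)\Big(\sum_k\hat n_k\Delta_k\Big)\log T+\mathcal{O}(1+D).
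\]
By Lemma~\ref{lem:program}, $\sum_k\hat n_k\Delta_k\to c^*(\bth)$.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:main}
Let $C_j$ count the attacks in Stage $j$, and let $p_4$ be the probability that Stage 4 is reached. Let $\mathcal{B}$ be the event that some block of length $L$ is inaccurate, or that the audit passes while a suboptimal arm is within $3\varepsilon$ of $\hat\theta_1$. By Lemmas~\ref{lem:block} and~\ref{lem:audit}(a), $\Prob(\mathcal{B})=\mathcal{O}(1/T)$. So $\mathcal{B}$ contributes $\mathcal{O}(1)$ to $\bar R(T)$, and below we count regret only outside $\mathcal{B}$.

\emph{Stages 1--3 with an arbitrary list.} Stages 1 and 2 last at most $3L$ rounds. Consider a block of Stage 3 that does not trigger Stage 4. By~\eqref{eq:prok}, $G$ has mass at least $2/3-\varepsilon\ge1/2$ within distance $3\varepsilon$ of $\hat\theta_1$. Only the best arm can lie there, so it is executed in at least half of the block.

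If the most selected arm of the block is the best arm, then every round that executes a suboptimal arm is attacked or stray. If it is not, then every round that executes the best arm is attacked or stray, and these rounds are at least as many as the others. In both cases the number of suboptimal executions is at most the number of attacks plus the number of stray rounds. These blocks contain at most $L$ stray rounds in total, and Stage 3 has at most one other block. Hence the regret of Stages 1--3 is at most
\begin{equation}\label{eq:first}
\Dm(5L+C_3).
\end{equation}

\emph{Stage 4.} Outside $\mathcal{B}$, all lists in this stage are correct. Its regret is thus at most $\Dm(S+D)$, where $S$ is the quantity of Lemma~\ref{lem:census}, and $D$ is the count of Lemma~\ref{lem:router} for the final router, taken to be zero if its list is incorrect. A full correct list has $U=0$. By the two lemmas, the expected regret of Stage 4 is at most
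\begin{equation}\label{eq:fourth}
(2+o(1))\Dm\,\E C_4+\mathcal{O}(L)\,p_4.
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:fourth}, with $p_4\le1$, proves~\eqref{eq:heavy}.

\emph{Proof of~\eqref{eq:light}.} Let $\mathcal{A}$ be the event that all blocks of Stage 1 are accurate. It is determined at the end of that stage, and $\Prob(\mathcal{A}^c)=o(1/L)$. By~\eqref{eq:first}, Stages 1--3 contribute at most $\Dm\E C+o(1)$ on $\mathcal{A}^c$.

On $\mathcal{A}$ the list is correct. Let $S_1$ be the length of Stage 1, and let $D_2$ and $D_3$ be the counts of Lemma~\ref{lem:router} for Stages 2 and 3. Set each of them to zero on $\mathcal{A}^c$ or when its stage is not reached. Lemmas~\ref{lem:router} and~\ref{lem:census} give
\begin{equation}\label{eq:counts}
\E[S_1+D_2+D_3]=\mathcal{O}(\E C+m).
\end{equation}
On $\mathcal{A}$, Stages 1 and 3 have regret at most $\Dm(S_1+D_3)$. Together with Lemma~\ref{lem:audit}(b), this bounds the expected regret of Stages 1--3 by
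\begin{equation}\label{eq:sharp}
(1+\alpha)(c^*(\bth)+o(1))\log T+\mathcal{O}(\E C+m).
\end{equation}

It remains to bound $p_4$. Exclude $\mathcal{A}^c$, $\mathcal{B}$ and the exceptional event of Lemma~\ref{lem:audit}(b), which have total probability $o(1/L)$. Then Stage 4 can be reached in only four ways.
\begin{enumerate}
\item Stage 1 does not complete its list. Then $S_1\ge L$.
\item The audit does not pass. Then $D_2=\Omega(L)$.
\item A block of Stage 3 has $\hat G$-mass below $2/3$ within distance $2\varepsilon$ of $\hat\theta_1$. By~\eqref{eq:prok}, the best arm then has $G$-mass below $2/3+\varepsilon\le3/4$, so $D_3\ge L/4$.
\item Stage 3 has more than $L$ stray rounds. In each block, the stray rounds are no more numerous than the rounds that select a suboptimal arm. Each of the latter is attacked or counted in $D_3$, so $C_3+D_3\ge L$.
\end{enumerate}
Markov's inequality and~\eqref{eq:counts} give $Lp_4=\mathcal{O}(\E C+m)$. Substitute this into~\eqref{eq:fourth} and add~\eqref{eq:sharp}. Since $m=o(\log T)$ and $\alpha$ is arbitrary, \eqref{eq:light} follows.

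\end{document}
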